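# A Short Proof of the Distance Expansion and Convergence Rates for Riemannian Metric Estimation

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Scope, Related Work, and Limitations
2. Definitions
3. Spread of Geodesics
4. Asymptotics of the Estimated Metric Tensor
5. The Curvature Term

## 1 Scope, Related Work, and Limitations

Qiu and Dai (2023) estimate a Riemannian metric by local regression on noisy squared distances. Their theory consists of an expansion of the squared distance in an arbitrary chart (their Proposition 3.1) and the resulting rates for bias and variance (their Proposition 4.1, proved as Proposition S6.2). We prove both, under the same numbers and with weaker smoothness assumptions.

The expansion follows directly from the definition of distance as an infimum of lengths. A straight segment gives the upper bound, and completing a square gives the lower bound. The proof uses no geodesic equation, exponential map, curvature, or differentiability of the distance. The rates then follow from one application of Chebyshev's inequality. Section 5, which the main results do not need, recovers the curvature expansion (their Proposition S5.1) by a similar pair of bounds.

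The earlier proofs known to us all rest on the theory of geodesics.

- Qiu and Dai (2023), following Meyer (1989), differentiate a variation through geodesics four times using the Jacobi equation. They then invert the Taylor series of a geodesic.
- Brewin (1997) and Hayashi et al. (2026, Lemma 4.1) expand the metric in normal coordinates and use the geodesic equation to compare the minimizing geodesic with a segment.
- The method of Synge (1960) solves the Hamilton–Jacobi equation for the squared distance order by order. See Poisson et al. (2011) and, in general coordinates, Heffernan et al. (2012).
- For smooth metrics, the expansion also follows from a midpoint approximation such as Theorem 1 of Kyaw and Kelly (2026). The briefest argument of this kind that we know notes that $dist(m+z/2,m-z/2)^2$ is smooth and even in $z$.

Both Synge's method and the evenness argument presuppose that the squared distance is smooth across the diagonal. The usual proof of that fact needs smooth dependence for the geodesic equation, the inverse function theorem, and the minimizing property of short geodesics. Section 3 needs none of these.

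Our ingredients are classical. The quadratic map in Section 3 is the usual change of coordinates that removes the Christoffel symbols at a point (see, e.g., Mazurowski and Yao, 2026, Appendix C). Bounding length below by a nearly 1-Lipschitz map is an approximate form of calibration. The rescaling and parity arguments in Section 4 are standard in local regression (Fan and Gijbels, 1996), and Qiu and Dai use the same parity cancellation. What we offer is the shorter derivation, not new formulas. As in their work, the rates concern only the squared loss and identity link, without intercept or derivative terms.

## 2 Definitions

Let $\mathcal M$ be a $d$-dimensional Riemannian manifold. The *distance* $dist(x,y)$ is the infimum of the lengths of piecewise $C^1$ curves joining $x$ and $y$. Fix $p\in\mathcal M$ and any chart around it, translated so that $p=0$. We identify points with their coordinates and sum over repeated indices.

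The metric has components $G_{ij}$ with inverse $G^{ij}$, and the *Christoffel symbols* are $\Gamma^k_{ij}=\frac12G^{kl}(\partial_iG_{jl}+\partial_jG_{il}-\partial_lG_{ij})$. Adding two instances of this definition gives

$$\partial_kG_{ij}=G_{il}\Gamma^l_{kj}+G_{jl}\Gamma^l_{ki}. \tag{2.1}$$

For $a,b\in\mathbb R^d$ and a point $\xi$ of the chart, write

$$\|a\|_\xi^2=G_{ij}(\xi)a^ia^j,\qquad \langle a,b\rangle=G_{ij}(0)a^ib^j,\qquad |a|=\|a\|_0,\qquad \Gamma(a,b)^k=\Gamma^k_{ij}(0)a^ib^j .$$

Thus $|\cdot|$ is a fixed Euclidean norm and $\Gamma$ is a fixed symmetric bilinear map. Let $B_r=\{\xi:|\xi|\le r\}$. The metric is $C^{1,1}$ if the $G_{ij}$ have Lipschitz first derivatives.

## 3 Spread of Geodesics

**Proposition 3.1** (distance in a chart)**.** Suppose the metric is $C^{1,1}$ near $p$. As $r\to0$, uniformly over $x,y\in B_r$,

$$dist(x,y)^2=|x-y|^2+\langle x-y,\ \Gamma(x,x)-\Gamma(y,y)\rangle+O\left(r^2|x-y|^2\right). \tag{3.1}$$

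In particular, let $\delta_0,\delta_1$ be the coordinates of $\exp_p(tv),\exp_p(tw)$ for $v,w\in T_p\mathcal M$, and let $\delta_{0-1}=\delta_0-\delta_1$. Then, with $G$ and $\Gamma$ evaluated at $p$, as $t\to0$,

$$dist\left(\exp_p(tv),\exp_p(tw)\right)^2=\delta^i_{0-1}\delta^j_{0-1}G_{ij}+\delta^i_{0-1}\left(\delta_0^k\delta_0^l-\delta_1^k\delta_1^l\right)\Gamma^j_{kl}G_{ij}+O(t^4). \tag{3.2}$$

### 3.1 Proof

*Proof of Proposition 3.1.* Put $z=x-y$ and $m=(x+y)/2$. Since $\Gamma(x,x)-\Gamma(y,y)=2\Gamma(m,z)$, the main term of (3.1) is

$$E=|z|^2+2\langle z,\Gamma(m,z)\rangle .$$

By Taylor's theorem and (2.1), for $\xi\in B_{5r}$,

$$\|a\|_\xi^2=|a|^2+2\langle a,\Gamma(\xi,a)\rangle+O(r^2|a|^2). \tag{3.3}$$

*Localization.* For small $r$ we have $|a|/2\le\|a\|_\xi\le2|a|$ on $B_{5r}$. The segment from $y$ to $x$ therefore has length at most $2|z|\le4r$. A curve from $y$ to $x$ that leaves $B_{5r}$ crosses $B_{5r}\setminus B_r$ twice, so its length is at least $4r$. Hence $dist(x,y)\le2|z|$, and the infimum defining it may be taken over curves in $B_{5r}$.

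*Upper bound.* The average of $y+sz$ over $s\in[0,1]$ is $m$. By the Cauchy–Schwarz inequality and (3.3),

$$dist(x,y)^2\le\int_0^1\|z\|_{y+sz}^2\,ds=E+O(r^2|z|^2).$$

*Lower bound.* Completing the square in (3.3) gives $\|a\|_\xi^2=|a+\Gamma(\xi,a)|^2+O(r^2|a|^2)$. The vector $a+\Gamma(\xi,a)$ is the derivative along $a$ of

$$\phi(\xi)=\xi+\tfrac12\Gamma(\xi,\xi).$$

So $|\phi'(\xi)a|\le(1+Cr^2)\|a\|_\xi$ on $B_{5r}$ for a constant $C$. Integrating along curves in $B_{5r}$ from $y$ to $x$ and taking the infimum, we get $|\phi(x)-\phi(y)|\le(1+Cr^2)\,dist(x,y)$. As $\phi(x)-\phi(y)=z+\Gamma(m,z)$,

$$E\le|z+\Gamma(m,z)|^2\le(1+Cr^2)^2\,dist(x,y)^2=dist(x,y)^2+O(r^2|z|^2).$$

This proves (3.1). Equation (3.2) is the case $x=\delta_0$, $y=\delta_1$, where both points are $O(t)$. □

## 4 Asymptotics of the Estimated Metric Tensor

The data are i.i.d. triples $(Y_u,X_{u0},X_{u1})$, $u=1,\dots,N$, with $\mathbb E(Y_u|X_{u0},X_{u1})=dist(X_{u0},X_{u1})^2$. Let $\mathbf X$ collect all the endpoints. The target is $\boldsymbol\beta=(G_{ij}(p))_{i\le j}$.

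Given a kernel $K$, define for $\zeta=(x,y)\in\mathbb R^{2d}$

$$\begin{aligned}
\kappa(\zeta)&=\prod_{i=1}^dK(x^i)K(y^i),\\
D(\zeta)&=\left((2-\mathbb 1_{\{i=j\}})(x^i-y^i)(x^j-y^j)\right)_{i\le j},\\
T(\zeta)&=\langle x-y,\ \Gamma(x,x)-\Gamma(y,y)\rangle ,
\end{aligned}$$

so that $D(\zeta)^\top\boldsymbol\beta=|x-y|^2$. For a bandwidth $h$, set

$$Z_u=(X_{u0},X_{u1})/h,\qquad n=Nh^{2d},\qquad P_N\psi=\frac1n\sum_{u=1}^N\psi(Z_u).$$

Pairs with an endpoint outside the chart contribute zero to all sums.

The estimator of Qiu and Dai (2023) is the least squares fit of $Y_u$ on $D(X_{u0},X_{u1})=h^2D(Z_u)$ with weights $h^{-2d}\kappa(Z_u)$. That is,

$$\hat{\boldsymbol\beta}=\frac1{nh^2}\mathbf A^{-1}\sum_{u=1}^N\kappa(Z_u)D(Z_u)Y_u,\qquad \mathbf A=P_N(\kappa DD^\top). \tag{4.1}$$

We assume the following.

(A1) Near $(p,p)$, the pair $(X_{u0},X_{u1})$ has a positive $C^1$ density $f$.

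(A2) The metric is $C^{1,1}$ near $p$.

(A3) $K$ is even, bounded, and measurable, and it vanishes outside a bounded set.

(A4) $\operatorname{var}(Y_u|X_{u0},X_{u1})\le\sigma^2$ for a constant $\sigma^2$.

Each is implied by the assumption of the same number in Qiu and Dai (2023).

The kernel must also be *nondegenerate*, meaning that $\mathbf A_0=\int\kappa DD^\top$ is invertible. This is automatic when $K\ge0$ and $\int K>0$. Indeed, $b^\top\mathbf A_0b=\int\kappa\,(b^\top D)^2>0$ for $b\ne0$, because a nonzero polynomial vanishes only on a null set. The condition is implicit in the original statement, and Remark 4.2 shows that it cannot be dropped.

**Proposition 4.1** (bias and variance)**.** Assume (A1)–(A4) with a nondegenerate kernel. If $h\to0$ and $Nh^{2+2d}\to\infty$, then $\mathbf A$ is invertible with probability tending to one, and

$$\operatorname{bias}\left(\hat{\boldsymbol\beta}|\mathbf X\right)=O_p(h^2),\qquad \operatorname{var}\left(\hat{\boldsymbol\beta}|\mathbf X\right)=O_p\left(\frac1{Nh^{4+2d}}\right).$$

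*Proof.* Let $\psi$ be bounded and measurable with bounded support. A change of variables, (A1), and $nh^2\to\infty$ give

$$\mathbb EP_N\psi=\int\psi(\zeta)f(h\zeta)\,d\zeta=f(0)\int\psi+O(h),\qquad \operatorname{var}P_N\psi\le\frac1n\int\psi(\zeta)^2f(h\zeta)\,d\zeta=O(h^2).$$

By Chebyshev's inequality,

$$P_N\psi=f(0)\int\psi+O_p(h). \tag{4.2}$$

Applied entrywise, this shows that $\mathbf A\to f(0)\mathbf A_0$ in probability. So $\mathbf A^{-1}$ exists with probability tending to one and is $O_p(1)$.

Apply (3.1) with $r$ a fixed multiple of $h$. Uniformly over those $u$ with $\kappa(Z_u)\ne0$,

$$\mathbb E(Y_u|\mathbf X)=h^2D(Z_u)^\top\boldsymbol\beta+h^3T(Z_u)+O(h^4).$$

Substituting into (4.1) gives, for a constant $C$,

$$\operatorname{bias}\left(\hat{\boldsymbol\beta}|\mathbf X\right)=\mathbf A^{-1}\left(hP_N(\kappa DT)+\boldsymbol\varepsilon\right),\qquad \|\boldsymbol\varepsilon\|_F\le Ch^2P_N\|\kappa D\|_F=O_p(h^2),$$

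where $\|\cdot\|_F$ is the Frobenius norm. Under $\zeta\mapsto-\zeta$, the functions $\kappa$ and $D$ are even and $T$ is odd. Hence $\int\kappa DT=0$, and (4.2) gives $P_N(\kappa DT)=O_p(h)$. The bias is therefore $O_p(h^2)$.

The responses are independent given $\mathbf X$. By (A4) and (4.2), in the positive semidefinite order,

$$\operatorname{var}\left(\hat{\boldsymbol\beta}|\mathbf X\right)\preceq\frac{\sigma^2}{nh^4}\,\mathbf A^{-1}P_N(\kappa^2DD^\top)\,\mathbf A^{-1}=O_p\left(\frac1{nh^4}\right). \tag{4.3}$$

Since $nh^4=Nh^{4+2d}$, this completes the proof. □

**Remark 4.2.** If $K=0$ almost everywhere, the estimator is undefined. Consider any other degenerate kernel, with noise of constant variance $\sigma^2>0$, so that the inequality in (4.3) is an equality. By (4.2), $P_N(\kappa^2DD^\top)$ has a positive definite limit while $\mathbf A$ has a singular one. Counting an undefined estimator as having infinite variance, we get $nh^4\operatorname{tr}\operatorname{var}(\hat{\boldsymbol\beta}|\mathbf X)\to\infty$ in probability. Thus Proposition 4.1 covers every kernel in (A3) for which the statement is true.

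## 5 The Curvature Term

In this section the metric is smooth, and $R(X,Y)=\nabla_X\nabla_Y-\nabla_Y\nabla_X-\nabla_{[X,Y]}$. Taking $x=tv$ and $y=tw$ below gives Proposition S5.1 of Qiu and Dai (2023).

**Proposition 5.1** (curvature term)**.** As $r\to0$, uniformly over $x,y\in T_p\mathcal M$ with $|x|,|y|\le r$,

$$dist(\exp_px,\exp_py)^2=|x-y|^2-\tfrac13\langle R(x,y)y,x\rangle+O\left(r^3|x-y|^2\right).$$

We work in normal coordinates at $p$ and use two textbook facts. First, $G(0)$ is the identity and $\partial_kG_{ij}(0)=0$ (Lee, 2018, Proposition 5.24). Second, $G_{ij}(\xi)\xi^j=\xi^i$, which is the Gauss lemma (do Carmo, 1992, Chapter 3, Lemma 3.5). The first step of the proof is Riemann's classical expansion of the metric (see Spivak, 1979, Chapter 4), included for completeness.

### 5.1 Proof

*Proof of Proposition 5.1.* Define $Q(a,b;c,e)=\frac12\partial_k\partial_lG_{ij}(0)a^kb^lc^ie^j$, which is symmetric within each pair, and $q(\xi,a)=Q(\xi,\xi;a,a)$. On $B_{5r}$,

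$$\|a\|_\xi^2=|a|^2+q(\xi,a)+O(r^3|a|^2). \tag{5.1}$$

The cubic terms of the Gauss lemma give $Q(\xi,\xi;\xi,b)=0$ for all $\xi,b$. Differentiating in $\xi$ along $a$ and setting $b=a$ yields $q(\xi,a)=-2Q(\xi,a;\xi,a)$, so $q$ is symmetric. The same cubic identity and this symmetry give, for all real $s$,

$$q(\xi,a+s\xi)=q(\xi,a)=q(\xi+sa,a). \tag{5.2}$$

The Christoffel symbols vanish at $p$, so $R(\partial_i,\partial_j)\partial_k=(\partial_i\Gamma^l_{jk}-\partial_j\Gamma^l_{ik})\partial_l$ there. Inserting their definition,

$$\langle R(\xi,a)a,\xi\rangle=2Q(\xi,a;\xi,a)-q(\xi,a)-q(a,\xi)=-3q(\xi,a). \tag{5.3}$$

Assume $z=x-y\neq0$, and put $e=z/|z|$ and $\lambda(\xi)=1+\frac12q(\xi,e)$. By (5.2), $\lambda$ is constant on every line parallel to $e$.

*Upper bound.* By (5.1), $\|e\|_\xi=\lambda(\xi)+O(r^3)$. So the segment from $y$ to $x$ has length $|z|\left(\lambda(y)+O(r^3)\right)$.

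*Lower bound.* Let $F(\xi)=\lambda(\xi)\langle\xi,e\rangle$, and let $V^i=G^{ij}\partial_jF$ be its gradient. On $B_{5r}$ we have $V=e+O(r^2)$ and $F'(\xi)e=\lambda(\xi)$. Therefore

$$\|V\|_\xi^2=2F'(\xi)e-\|e\|_\xi^2+\|V-e\|_\xi^2=\left(2+q(\xi,e)\right)-\left(1+q(\xi,e)\right)+O(r^3)=1+O(r^3).$$

Integrating along curves in $B_{5r}$, which suffice by the localization in Subsection 3.1,

$$|z|\lambda(y)=F(x)-F(y)\le\left(1+O(r^3)\right)dist(x,y).$$

The two bounds give $dist(x,y)=|z|\left(\lambda(y)+O(r^3)\right)$, and squaring yields

$$dist(x,y)^2=|z|^2+q(y,z)+O(r^3|z|^2).$$

Finally, $q(y,z)=q(y,x)=q(x,y)=-\frac13\langle R(x,y)y,x\rangle$ by (5.2), symmetry, and (5.3). □
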